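# Sharp Limits of Robustness against Adversarial Perturbations with Low-rank Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured adversarial training restricts a perturbation to have rank at most $l$ and norm at most $\epsilon$. How small must the rank be before this restriction protects any classifier? We answer this question for $N\times N$ Gaussian images. For all $l<N/2$ and all $\epsilon$, the largest fraction of inputs on which a balanced classifier can be robust is, up to a constant factor,
$$\exp\Big(-\Theta\Big(\min\Big\{\frac{l^2}{\log(eN/l)},\ \frac{\epsilon^2 l}{N}\Big\}\Big)\Big).$$
Thus rank of order $\sqrt{\log N}$ suffices to fool every balanced classifier, and no smaller order does. At every larger rank, the norm required is of order $\sqrt{N/l}$. The standard concentration bound for the rank metric gives nothing below rank $\sqrt N$ and does not control the norm. Our upper bound needs no regularity of the classifier, and two explicit classifiers match it.

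## 1 Introduction

Classifiers of high-dimensional data are vulnerable to small perturbations. For Gaussian inputs this is unavoidable: a perturbation of bounded Euclidean norm changes the prediction of any balanced classifier on most inputs [2]. That argument places no structure on the perturbation.

Wang et al. [1] proposed adversarial training (AT) with low-rank perturbations, and described two directions in which rank can be reduced. Their method LDAT writes the perturbation of an $N\times N$ image as a product of an $N\times l$ and an $l\times N$ matrix. Their method MAT builds the perturbation of a domain from $k$ basic ones. Both also share the perturbation among the samples of a domain.

This leaves open what the rank constraint does by itself. Matrices of rank $l$ form a set of dimension about $2lN$ in a space of dimension $N^2$, so a carefully designed classifier might resist them even for fairly large $l$. To isolate this effect, we keep the perturbation set of LDAT, let the adversary choose from it for each input, and optimize over all classifiers. Our contributions are as follows:

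- We determine the optimal robustness for every radius and every rank below $N/2$, up to absolute constants in the exponent.
- We prove a concentration inequality for Gaussian matrices in the rank metric. It is sharp for deviations ranging from order $\sqrt{\log N}$ to order $N$.
- We deduce that a Gaussian domain of $n$ samples in dimension $d$ can typically be given any property of probability $1/2$, using combinations of $O(\sqrt{\log(nd)})$ basic perturbations.

## 2 Related Work

**Inevitability of Adversarial Examples.** The works [2, 3, 4] derive the vulnerability of arbitrary classifiers from concentration of measure, mainly in Euclidean and Hamming distance. Dohmatob et al. [5] treat perturbations in a subspace under assumptions on the decision regions. Liu et al. [6] study low-rank perturbations of networks through a first-order approximation and experiments. We allow every measurable classifier and constrain the matrix rank.

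**Concentration in the Rank Metric.** Replacing one row of a matrix is a rank-one change. The bounded differences inequality therefore gives tails $\exp(-ct^2/N)$ for functions that are Lipschitz in rank, an argument used for spectra in [7]. This is the best published bound we know for general functions of a Gaussian matrix. Chatterjee [8] studied the rank metric on the unitary group and obtained concentration at scale $\sqrt{N\log N}$. Eigenvalue counts of the Gaussian unitary ensemble (GUE) are particular rank-Lipschitz functions, and they fluctuate at scale $\sqrt{\log N}$ [9].

**Techniques.** We borrow the second-moment calculation for spiked Gaussian models [10, 11] and the Brownian proof of Gaussian concentration [12]. We also use the halving recursion of Aida and Stroock [13], a reduction to trigonometric polynomials as in [14], infimal convolution [15], and a change of variables in the eigenvalue density [16]. The bound on sums of contractions in Lemma A.3 is familiar from monogamy of entanglement.

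## 3 Two Obstacles to Low-rank Attacks

### 3.1 Preliminaries

**Data.** Let $N\ge2$, and let $\gamma$ be the law of an $N\times N$ matrix $X$ with independent $\mathcal N(0,1)$ entries. We write $\|\cdot\|$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants whose values may change.

**Low-rank Robustness.** For an integer $1\le l\le N$ and $0<\epsilon\le\infty$, put
$$\Delta(l,\epsilon)=\{\delta:\operatorname{rank}\delta\le l,\ \|\delta\|\le\epsilon\},\qquad L=\min\Big\{\frac{l^2}{\log(eN/l)},\ \frac{\epsilon^2l}{N}\Big\}.$$
A classifier is a Borel map $h$ with finitely many values. It is *balanced* if each value has probability at most $1/2$. Define
$$\mathrm{Rob}_N(l,\epsilon)=\sup_{h\text{ balanced}}\ \mathbb P\big[h(X+\delta)=h(X)\text{ for all }\delta\in\Delta(l,\epsilon)\big].$$
The event is coanalytic, hence Lebesgue measurable. A Borel function $F$ is *rank-Lipschitz* if $|F(x)-F(y)|\le\operatorname{rank}(x-y)$ for all $x,y$. Such a function is bounded.

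### 3.2 Two Robust Classifiers

**The Trace Classifier.** Let $h(x)=\operatorname{sgn}\operatorname{tr}x$. On $\Delta(l,\epsilon)$ we have $|\operatorname{tr}\delta|\le\epsilon\sqrt l$. Hence
$$\mathrm{Rob}_N(l,\epsilon)\ge\mathbb P\big[|\mathcal N(0,1)|>\epsilon\sqrt{l/N}\big].\tag{1}$$

**The Index Classifier.** Let $I(x)$ be the number of positive eigenvalues of the Hermitian matrix
$$W(x)=\tfrac12\big((1+i)x+(1-i)x^\top\big).$$
The quadratic form of $W(\delta)$ vanishes on the complex kernel of $\delta$, which has codimension $\operatorname{rank}\delta$. So $I$ is rank-Lipschitz.

Let $h(x)=\operatorname{sgn}(I(x)-N/2)$, with ties broken by the sign of $x_{11}$. Almost surely $h(-X)=-h(X)$, so $h$ is balanced. For every $\epsilon$,
$$\mathrm{Rob}_N(l,\epsilon)\ge\mathbb P\big[|I(X)-N/2|>l\big].\tag{2}$$

## 4 The Optimal Robustness under Low-rank Priors

### 4.1 LDAT: The Rank of a Single Perturbation

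The better of these two classifiers is always optimal, up to constants in the exponent. Appendix B contains the formal statement and the proof.

**Theorem 4.1 (informal).** *For all $1\le l<N/2$ and all $\epsilon$,*
$$c\,e^{-CL}\le\mathrm{Rob}_N(l,\epsilon)\le C\,e^{-cL}.$$

In particular, the optimal robustness tends to zero if and only if both $l/\sqrt{\log N}$ and $\epsilon\sqrt{l/N}$ tend to infinity.

**Remark.** The formal statement applies to any two sets that no allowed perturbation connects, so it also limits robust accuracy. Suppose a class has law $\mathcal N(M,\sigma^2\mathrm{Id})$, and compute $L$ with $\epsilon/\sigma$ in place of $\epsilon$. Any classifier whose error on this class exceeds $Ce^{-cL}$ has robust accuracy at most $Ce^{-cL}$ on it.

### 4.2 MAT: The Number of Perturbations in a Domain

The main ingredient is the following inequality, proved in Appendix A.

**Theorem 4.2.** *If $F$ is rank-Lipschitz and $0<\lambda\le N$, then*
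$$\log\mathbb E\,e^{\lambda(F-\mathbb EF)}\le C\lambda^2\log(eN/\lambda).\tag{3}$$
*If $0<t\le N$ and the measurable sets $A,B$ satisfy $\operatorname{rank}(x-y)>t$ for all $x\in A$, $y\in B$, then*
$$\gamma(A)\gamma(B)\le\exp\big(-ct^2/\log(eN/t)\big).\tag{4}$$

This also applies along the dimension of the samples. We let each sample have its own real weights, which is what a perturbation matrix of rank $k$ allows. MAT itself uses common convex weights.

**Corollary 4.3.** *Let $x_1,\dots,x_n$ be independent samples from any Gaussian law on $\mathbb R^d$. Let $D=\max(n,d)\ge2$ and $1\le k\le D$. Let $B$ be a Borel set of datasets with probability at least $1/2$. With probability at least $1-2\exp(-ck^2/\log(eD/k))$, there are $\delta_1,\dots,\delta_k\in\mathbb R^d$ and reals $\alpha_{ij}$ such that $(x_i+\sum_j\alpha_{ij}\delta_j)_{i\le n}\in B$.*

*Proof.* The data matrix is $\mathbf 1\mu^\top+G\Sigma^{1/2}$, where $G$ is a submatrix of a $D\times D$ standard Gaussian matrix. This map does not increase rank distances. Apply (4) to the preimages of $B$ and of the set of datasets at rank distance more than $k$ from $B$. ∎

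### 4.3 Theoretical Analysis

Rank is invariant under rescaling, so a rank-Lipschitz function can oscillate at every length scale. The proof has three parts.

1. **Each scale contributes a bounded amount.** Any unit shift of the mean can be imitated by a random rank-one matrix. The imitation has errors of higher order. By scale invariance, these are at most half of the quantity being estimated.
2. **Only $O(\log(eN/\lambda))$ scales matter.** We tilt $\gamma$ by $e^{\lambda F}$ and resample $O(\lambda+\log N)$ random directions. The conditional density of each column becomes almost a polynomial of degree less than $N$, and then loses little entropy under small noise.
3. **The norm is cheap to control.** The mean of the imitating perturbation is much smaller than its norm. A quadratic penalty exploits this and gives the exponent $\epsilon^2l/N$.

## 5 Conclusion

We determined how much robustness a low-rank prior permits on Gaussian images. Below rank $\sqrt{\log N}$, an eigenvalue count resists perturbations of any size. Above that rank, the constraint only raises the norm needed for an attack to order $\sqrt{N/l}$. The constants are not optimized, and the proof gives no efficient attack. Our upper bounds do not cover non-Gaussian data or a single perturbation shared by all samples.

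## A Proof of Theorem 4.2

**Notations.** We use $\gamma$ for the standard Gaussian measure in any dimension, and $G$ for an independent sample from it. Norms $\|f\|_p$, densities, and the relative entropy $\mathrm{KL}(\pi)$ are taken with respect to $\gamma$. Let $f_k$ be the Hermite component of $f$ of degree $k$, and let
$$T_\rho f(x)=\mathbb Ef\big(\rho x+\sqrt{1-\rho^2}\,G\big),\qquad\text{so that}\qquad T_\rho f=\sum_k\rho^kf_k.$$
The Gibbs inequality states that $\mathbb E_\pi\psi\le\mathrm{KL}(\pi\|\mu)+\log\mathbb E_\mu e^\psi$, with equality for $\pi\propto e^\psi\mu$.

Let $v$ be the convolution of a nonzero positive measure on $\mathbb R^d$ with the Gaussian kernel of variance $a^2$. Then $\log v(x)+\|x\|^2/(2a^2)$ is convex, so
$$\mathbb E\log v(x+\sigma G)\ge\log v(x)-d\sigma^2/(2a^2).\tag{5}$$

For $0\le\kappa\le N$, let $\mathcal F_\kappa$ be the class of bounded Borel functions $F$ on $\mathbb R^{N\times N}$ with the following property. For every $x$ there is a matrix $P$ with $\|P\|\le\kappa$ such that
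$$F(x+\delta)\le F(x)+\operatorname{rank}\delta+\langle P,\delta\rangle+\frac{\kappa^2}{N}\|\delta\|^2\quad\text{for all }\delta.\tag{6}$$
The class $\mathcal F_0$ consists of the rank-Lipschitz functions. If $F\in\mathcal F_\kappa$ and $0<s\le1$, then $F(y+s\,\cdot)\in\mathcal F_{s\kappa}\subset\mathcal F_\kappa$.

### A.1 Coarse Scales

**Lemma A.1.** *If $F\in\mathcal F_\kappa$, then $\|\mathbb E[F(G)G]\|\le32(1+\kappa)$.*

*Proof.* Let $\mathcal G=\{F(y+s\,\cdot):y\in\mathbb R^{N\times N},\ 0<s\le1\}$. Put $K=\sup_{f\in\mathcal G}\|\mathbb E[f(G)G]\|$, which is finite since $F$ is bounded. Fix $f\in\mathcal G$.

**Bound on the higher components.** We have
$$\nabla T_\rho f(x)=\frac{\rho}{\sqrt{1-\rho^2}}\,\mathbb E\big[f(\rho x+\sqrt{1-\rho^2}\,G)\,G\big],$$
and $f(\rho x+\sqrt{1-\rho^2}\,\cdot)\in\mathcal G$. Hence
$$\sum_kk\rho^{2k}\|f_k\|_2^2=\mathbb E\|\nabla T_\rho f\|^2\le\frac{\rho^2K^2}{1-\rho^2}.$$
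Taking $\rho^2=1-1/k$ gives $\|f_k\|_2\le\sqrt e\,K$ for every $k\ge2$.

**Construction of the perturbation.** Write $\mathbb E[f(G)G]=\|f_1\|_2M$ with $\|M\|=1$. Let $M=\sum_is_ia_ib_i^\top$ be a singular value decomposition. With independent uniform signs $\xi_i$, put
$$\delta_0=\Big(\sum_i\sqrt{s_i}\,\xi_ia_i\Big)\Big(\sum_i\sqrt{s_i}\,\xi_ib_i\Big)^\top.$$
This matrix has rank one, mean $M$, and norm $\sum_is_i\le\sqrt N$. Its inner product with an independent copy is $(\sum_is_i\xi_i\xi_i')^2$. Since $\sum_is_i^2=1$, the $k$-th moment of this inner product is at most $(2k-1)!!\le2^{k-1}k!$.

Let $\delta$ be the average of $r=\lfloor\kappa\rfloor+1$ independent copies of $\delta_0$, and let $\delta'$ be an independent copy of $\delta$. Then
$$\operatorname{rank}\delta\le r,\qquad\mathbb E\delta=M,\qquad\mathbb E\|\delta\|^2\le1+N/r,\qquad\mathbb E\langle\delta,\delta'\rangle^k\le2^{k-1}k!,$$
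where the last bound uses Jensen's inequality.

**Comparison.** Let $z=1/8$. The density of $G+z\delta$ is
$$\mathbb E_\delta\, e^{z\langle\delta,x\rangle-z^2\|\delta\|^2/2}=1+\sum_{k\ge1}z^kJ_k(x).$$
Here $J_k$ has Hermite degree $k$, $J_1=\langle M,\cdot\rangle$, and $\|J_k\|_2^2=\mathbb E\langle\delta,\delta'\rangle^k/k!\le2^{k-1}$. Therefore
$$\mathbb Ef(G+z\delta)-\mathbb Ef(G)\ge z\|f_1\|_2-\sqrt e\,K\sum_{k\ge2}z^k2^{(k-1)/2}\ge z\big(\|f_1\|_2-K/2\big).$$
Averaging (6) over $\delta$ for each fixed $x$ bounds the left side by
$$r+z\kappa+z^2\frac{\kappa^2}{N}\Big(1+\frac Nr\Big)\le2(1+\kappa).$$
Thus $\|f_1\|_2\le K/2+16(1+\kappa)$. Take the supremum over $f\in\mathcal G$. ∎

**Lemma A.2.** *If $F\in\mathcal F_\kappa$ and $0<\rho<1$, then for all real $\lambda$,*
$$\log\mathbb E\,e^{\lambda(T_\rho F-\mathbb EF)}\le32^2\lambda^2\Big(\log\frac1{1-\rho^2}+\kappa^2\Big).$$

*Proof.* Let $B_t$ be a standard Brownian motion in $\mathbb R^{N\times N}$, and put $U(t,x)=\mathbb EF(x+\sqrt{1-t}\,G)$. Lemma A.1, applied to $F(x+\sqrt{1-t}\,\cdot)\in\mathcal F_{\kappa\sqrt{1-t}}$, gives
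$$\|\nabla_xU(t,x)\|\le32\big((1-t)^{-1/2}+\kappa\big).$$
So the martingale $U(t,B_t)$ has quadratic variation at most $2\cdot32^2(\log\frac1{1-\rho^2}+\kappa^2)$ at time $\rho^2$. At that time it has the law of $T_\rho F(X)$. The exponential martingale gives the claim. ∎

### A.2 Fine Scales

For a unit vector $u\in\mathbb R^N$ and a function $f$ on $\mathbb R^{N\times m}$, define
$$R_uf(x)=\mathbb Ef\big(x-uu^\top x+uu^\top G\big).$$
This operation resamples $u^\top x$, which is a change of rank at most one. On $L^2(\gamma)$ it is an orthogonal projection that preserves Hermite degree.

**Lemma A.3.** *If $u$ is uniform on the sphere, then for every $m$ and every $f\in L^2(\gamma)$,*
$$\mathbb E_u\|f-R_uf\|_2^2\ge\frac15\sum_k\min(1,k/N)\,\|f_k\|_2^2.$$

*Proof.* It suffices to treat a unit vector of degree $k\ge1$. Identify it with a symmetric unit tensor $f\in(\mathbb R^N\otimes\mathbb R^m)^{\otimes k}$. Let $\Pi_i$ act as $uu^\top$ on the $i$-th factor $\mathbb R^N$. Then $R_u=\prod_i(1-\Pi_i)$, so $1-R_u$ projects onto the range of $Z=\sum_i\Pi_i$. By Cauchy–Schwarz,
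$$(k/N)^2=\big(\mathbb E\langle f,Zf\rangle\big)^2\le\mathbb E\|f-R_uf\|^2\cdot\mathbb E\|Zf\|^2.$$

For $i\ne j$, the fourth moments of $u$ give
$$\mathbb E\,\Pi_i\Pi_j=\frac{1+S_{ij}+C_{ij}^*C_{ij}}{N(N+2)},$$
where $S_{ij}$ swaps the two factors $\mathbb R^N$ and $C_{ij}$ contracts them. Fix $i$ and consider the block matrix $(C_{ij}C_{ij'}^*)_{j,j'\ne i}$. Its diagonal blocks are $N\cdot\mathrm{Id}$. Its other blocks relabel tensor factors and have norm one. Hence $\sum_{j\ne i}C_{ij}^*C_{ij}$ has operator norm at most $N+k$, and
$$\mathbb E\|Zf\|^2\le\frac kN+\frac{2k^2+k(N+k)}{N^2}=2\frac kN+3\frac{k^2}{N^2}.$$
Finally, $x^2/(2x+3x^2)\ge\min(1,x)/5$ for $x>0$. ∎

For a probability density $\varphi$, define its *entropy loss* by
$$\mathcal E_\rho(\varphi)=\mathrm{KL}(\varphi\gamma)-\mathrm{KL}((T_\rho\varphi)\gamma)=\mathbb E\Big[\varphi(X)\log\frac{\varphi(X)}{T_\rho\varphi(X')}\Big],$$
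where $X,X'$ are $\rho$-correlated standard Gaussians. Since $s\log(s/t)$ is jointly convex, $\mathcal E_\rho$ is convex.

**Lemma A.4.** *Let $\varphi\le e^\lambda$ be a probability density on $\mathbb R^N$, where $0\le\lambda\le N$. Let $q=\sum_{k\ge N}\varphi_k$. For $0<b\le1$, put $a=b^2$ and $\rho=(1+a^2)^{-1/2}$. Then*
$$\mathcal E_\rho(\varphi)\le6Nb+2e^\lambda\|q\|_2/b.$$

*Proof.* Put $p=\varphi-q$ and $\tilde p=\sum_{k<N}(\cosh b)^kp_k$.

**Bound on $\tilde p$.** The function $\tau(\theta)=p(X\cos\theta+G\sin\theta)$ equals $e^{-iN\theta}Q(e^{i\theta})$ for a polynomial $Q$. Circle means of $|Q|$ increase with the radius, so
$$\int_0^{2\pi}|\tau(\theta+ib)|\,d\theta\le e^{Nb}\int_0^{2\pi}|\tau(\theta)|\,d\theta.$$
By rotation invariance of $(X,G)$, the expectations of both integrands do not depend on $\theta$. The identity $\mathbb E[\tau(\zeta)\mid X]=\sum_k(\cos\zeta)^kp_k(X)$ extends analytically to $\zeta=ib$. It follows that
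$$\|\tilde p\|_1\le e^{Nb}\|p\|_1\le e^{Nb}(1+\|q\|_2).$$

**Domination by a Gaussian mixture.** Let $\chi=T_{1/\cosh b}(|\tilde p|+b)$. Then $\chi\ge|p|+b$, so $\varphi/\chi\le1+|q|/b$. Thus
$$\int\varphi\log\frac\varphi\chi\,d\gamma\le\frac{e^\lambda\|q\|_2}b,\qquad\log\int\chi\,d\gamma\le Nb+\|q\|_2+b.$$
The Lebesgue density $v$ of $\chi\gamma$ is a Gaussian convolution of variance $\tanh^2b\ge b^2/2$. Let $Y\sim\varphi\gamma$, and let $S$ denote differential entropy. Nonnegativity of relative entropy and (5) give
$$\begin{aligned}S(Y+aG)&\le-\mathbb E\log v(Y+aG)+\log\int\chi\,d\gamma\\&\le S(Y)+\int\varphi\log\frac\varphi\chi\,d\gamma+Nb^2+\log\int\chi\,d\gamma.\end{aligned}$$

**Bound on the entropy loss.** The law of $\rho(Y+aG)$ is $(T_\rho\varphi)\gamma$. Since $\rho\le1$ and $1-\rho^2\le a^2$,
$$\mathcal E_\rho(\varphi)\le S(Y+aG)-S(Y)+\tfrac12a^2\,\mathbb E\|Y\|^2.$$
The Gibbs inequality for $\|x\|^2/4$ gives $\mathbb E\|Y\|^2\le4\lambda+2N\log2\le6N$. Adding these estimates proves the lemma. ∎

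### A.3 Combining the Scales

Let $F$ be rank-Lipschitz with $\mathbb EF=0$, and put $\Lambda(\lambda)=\log\mathbb Ee^{\lambda F}$. Fix $0<\lambda\le N$ and set
$$g=e^{\lambda F/2},\qquad b=(\lambda/N)^2,\qquad a=b^2,\qquad\rho=(1+a^2)^{-1/2}.$$
We will prove
$$\Lambda(\lambda)\le\log\|T_\rho g\|_2^2+C\lambda^2\log(eN/\lambda),\tag{7}$$
$$\log\|T_\rho g\|_2^2\le2\Lambda(\lambda/2)+C\lambda^2\log(eN/\lambda).\tag{8}$$

**Proof of (7) for $\lambda\le1/2$.** Here $1-\rho^{2k}\le\min(1,k/N)$. Also $|g-R_ug|\le(e^{\lambda/2}-1)g$ pointwise. By Lemma A.3,
$$\|g\|_2^2-\|T_\rho g\|_2^2\le5(e^{\lambda/2}-1)^2\|g\|_2^2\le2\lambda^2\|g\|_2^2.$$
Hence $\Lambda(\lambda)\le\log\|T_\rho g\|_2^2+4\lambda^2$.

**Proof of (7) for $\lambda>1/2$.** Let $Y\sim\nu\propto e^{\lambda F}\gamma$, so that $\Lambda(\lambda)=\lambda\mathbb EF(Y)-\mathrm{KL}(\nu)$. Let $r=\lceil15\lambda+30\log N\rceil$. Draw independent uniform unit vectors $u=(u_1,\dots,u_r)$, independently of $Y$. Obtain $Y'$ from $Y$ by resampling in the directions $u_1,\dots,u_r$ in turn, and put $Y''=\rho(Y'+aG)$.

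First fix $u$. Let $\nu'=\Phi_u\gamma$ and $\nu''$ be the laws of $Y'$ and $Y''$. Their densities are bounded above and below, so all entropies are finite. Resampling preserves $\gamma$, and $\operatorname{rank}(Y'-Y)\le r$. Therefore
$$\lambda\mathbb EF(Y')-\mathrm{KL}(\nu')\ge\Lambda(\lambda)-\lambda r.$$

By the chain rule, $\mathcal E_\rho(\Phi_u)$ is the expected relative entropy of the law of $Y'$ given $Y''$, with respect to $\mathcal N(\rho Y'',(1-\rho^2)\mathrm{Id})$. Apply the Gibbs inequality first to $Y''$, and then to $Y'$ given $Y''$:
$$\begin{aligned}\log\|T_\rho g\|_2^2&\ge2\,\mathbb E\log T_\rho g(Y'')-\mathrm{KL}(\nu'')\\&\ge\lambda\mathbb EF(Y')-2\mathcal E_\rho(\Phi_u)-\mathrm{KL}(\nu'')\\&\ge\Lambda(\lambda)-\lambda r-\mathcal E_\rho(\Phi_u).\end{aligned}\tag{9}$$

We bound the last term column by column. Let $f^{(j)}$ be the conditional density of the $j$-th column of $Y$ given its other columns. Changing one column has rank at most one, so $f^{(j)}\le e^\lambda$.

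For fixed $u$, the resampling acts independently on the columns. Given all columns of $Y,Y',Y''$ other than the $j$-th, the $j$-th column of $Y'$ therefore has density
$$\varphi^{(j)}=R_{u_r}\cdots R_{u_1}f^{(j)}\le e^\lambda.$$
Replace the columns of $Y'$ by those of $Y''$ one at a time. By the chain rule, step $j$ lowers the relative entropy by the expected entropy loss of column $j$, conditioned on the other current columns. By convexity, further conditioning can only increase this expectation. Thus
$$\mathcal E_\rho(\Phi_u)\le\sum_{j=1}^N\mathbb E_Y\,\mathcal E_\rho(\varphi^{(j)}).$$

Now average over $u$, which is independent of $f^{(j)}$. Let $q^{(j)}$ be the part of $\varphi^{(j)}$ of degree at least $N$. Applying Lemma A.3 $r$ times with $m=1$ gives
$$\mathbb E_u\|q^{(j)}\|_2^2\le(4/5)^r\|f^{(j)}\|_2^2\le e^{\lambda-r/5}.$$
By Lemma A.4 and $b\ge1/(4N^2)$,
$$\mathbb E_u\,\mathcal E_\rho(\Phi_u)\le6N^2b+8N^3e^{3\lambda/2-r/10}\le6\lambda^2+8.$$
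Insert this into (9). Since $\log N\le3\lambda\log(eN/\lambda)$ for $1/2<\lambda\le N$, we obtain (7).

**Proof of (8).** The function $\tilde F=(2/\lambda)\log T_\rho g$ is rank-Lipschitz, and $\|T_\rho g\|_2^2=\mathbb Ee^{\lambda\tilde F}$. Put $\sigma=a\lambda/N=(\lambda/N)^5$ and $H(x)=\mathbb E\tilde F(x+\sigma G)$. Since $T_\rho g(x)=\mathbb Eg(\rho(x+aG))$, inequality (5) gives
$$\lambda\tilde F\le\lambda H+N^2\sigma^2/a^2=\lambda H+\lambda^2.$$
The law of $X+\sigma G$ has relative entropy at most $N^2\sigma^2/2\le\lambda^2/2$. Also $\mathbb Ee^{\lambda\tilde F/2}=\mathbb Eg$. By the Gibbs inequality,
$$\lambda\,\mathbb EH\le2\Lambda(\lambda/2)+\lambda^2.$$
Finally, $H=T_{\rho_1}[\tilde F(\cdot/\rho_1)]$ with $\rho_1=(1+\sigma^2)^{-1/2}$. Lemma A.2 with $\kappa=0$ yields
$$\log\mathbb Ee^{\lambda(H-\mathbb EH)}\le32^2\lambda^2\log(2/\sigma^2).$$
These three inequalities prove (8).

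**Proof of (3) and (4).** By (7) and (8),
$$\Lambda(\lambda)\le2\Lambda(\lambda/2)+C\lambda^2\log(eN/\lambda).$$
Since $F$ is bounded and centered, $2^j\Lambda(2^{-j}\lambda)\to0$. Iteration gives
$$\Lambda(\lambda)\le C\lambda^2\sum_{j\ge0}2^{-j}\log(2^jeN/\lambda),$$
which proves (3).

For (4), inner regularity lets us assume that $A$ and $B$ are compact and nonempty. The function $F(x)=\min_{y\in A}\operatorname{rank}(x-y)$ is lower semicontinuous and rank-Lipschitz. Applying (3) to $F$ and $-F$ gives
$$\gamma(A)\gamma(B)e^{\lambda t}\le\mathbb Ee^{\lambda F}\,\mathbb Ee^{-\lambda F}\le e^{2C\lambda^2\log(eN/\lambda)}.$$
Take $\lambda=c_0t/\log(eN/t)$ with $c_0\le1$. Then $\log(eN/\lambda)\le(2+\log(1/c_0))\log(eN/t)$. For a small absolute $c_0$, the last exponent is at most $\lambda t/2$, and (4) follows. ∎

## B Proof of Theorem 4.1

**Theorem 4.1 (formal).** *There are absolute constants $c,C>0$ such that the following hold for all $N\ge2$, all integers $1\le l\le N$, and all $0<\epsilon\le\infty$.*

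1. *If $A,B$ are measurable and $(B-A)\cap\Delta(l,\epsilon)=\emptyset$, then $\min\{\gamma(A),\gamma(B)\}\le Ce^{-cL}$.*
2. *$\mathrm{Rob}_N(l,\epsilon)\le Ce^{-cL}$.*
3. *If $l<N/2$, then $\mathrm{Rob}_N(l,\epsilon)\ge ce^{-CL}$.*

*Moreover, $\mathrm{Rob}_N(l,\epsilon)\to1$ along any sequence with $L\to0$.*

**Proof of the bound on separated sets.** We may assume that $A,B$ are compact and nonempty, and that $L\ge4$. After decreasing $\epsilon$, we may also assume $L=\epsilon^2l/N$. Put $w=l^2/L\ge\log(eN/l)$, so that $\epsilon^2=Nl/w$. Define
$$F(x)=\min\Big\{l,\ \min_{y\in A}\Big(\operatorname{rank}(x-y)+\frac l{\epsilon^2}\|x-y\|^2\Big)\Big\}.$$
This function is lower semicontinuous. It equals $0$ on $A$ and $l$ on $B$.

If $F(x)<l$, a minimizer $y$ satisfies $\|x-y\|\le\epsilon$, and we put $P=2l(x-y)/\epsilon^2$. If $F(x)=l$, we put $P=0$. In both cases,
$$F(x+\delta)\le F(x)+\operatorname{rank}\delta+\langle P,\delta\rangle+\frac l{\epsilon^2}\|\delta\|^2,\qquad\|P\|\le\frac{2l}\epsilon.\tag{10}$$
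Hence $F\in\mathcal F_\kappa$ with $\kappa=2\sqrt w\le N$.

Let $s=\epsilon/(144N)<1$, $\rho=\sqrt{1-s^2}$, and $H=T_\rho F$. We have $\log(1/s^2)=\log(144^2wN/l)\le Cw$. One of the events $\{H\le l/3\}$ and $\{H\ge2l/3\}$ is a deviation of at least $l/6$ from the mean. Lemma A.2 therefore gives
$$\min\big\{\gamma(H\le l/3),\ \gamma(H\ge2l/3)\big\}\le e^{-cl^2/w}=e^{-cL}.\tag{11}$$

Next fix $y$ and put $f(z)=F(\rho y+sz)$, so that $\mathbb Ef=H(y)$. The ball $\mathcal B=\{\|z\|\le3N\}$ has measure at least $1-e^{-2N^2}$. For $z,z'\in\mathcal B$ we have $s\|z-z'\|\le\epsilon/24$, so (10) gives
$$|f(z)-f(z')|<\operatorname{rank}(z-z')+l/8.$$
Thus $\{f=0\}\cap\mathcal B$ and $\{f\ge l/4\}\cap\mathcal B$ are at rank distance more than $l/8$.

Suppose $H(y)>l/3$. Since $0\le f\le l$, we have $\gamma(f\ge l/4)\ge1/12$, so the second set has measure at least $1/24$. By (4),
$$\gamma(f=0)\le24e^{-cL}+e^{-2N^2}\le Ce^{-cL}.$$
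Integrating over $y\sim\gamma$ yields
$$\gamma(A)\le\gamma(H\le l/3)+Ce^{-cL}.$$
The same argument for $l-f$ yields
$$\gamma(B)\le\gamma(H\ge2l/3)+Ce^{-cL}.$$
Together with (11), these prove part 1.

**Proof of the upper bound on robustness.** For a balanced classifier, some union $V$ of its classes has measure in $[1/4,3/4]$. Apply part 1 to the robust points of $V$ and the set $V^c$. Either these robust points have measure at most $Ce^{-cL}$, or $Ce^{-cL}\ge1/4$. The same holds with $V$ and $V^c$ exchanged. Part 2 follows after enlarging $C$.

**Proof of the lower bound on robustness.** By (1), $\mathrm{Rob}_N(l,\epsilon)\ge ce^{-\epsilon^2l/N}$. In view of (2), it remains to prove
$$\mathbb P[I-N/2>l]\ge c\exp\big(-Cl^2/\log(eN/l)\big)\qquad(l<N/2).\tag{12}$$
The matrix $W(X)$ is a GUE matrix. Let $\mu$ be the law of the eigenvalues $x_1,\dots,x_N$ of $W(X)/\sqrt N$. We use the facts in Appendix C, assuming for now that $N\ge N_0$.

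For $1\le t\le N/e$, put $\eta=t/N$, $\omega=\log(N/t)$, and
$$\psi(x)=\frac\eta{2\omega}\min\{\omega,\ \log_+(1/|x|)\}.$$
Then $\psi\ge0$, $|\psi'|\le1/2$, and $\psi=\eta/2$ on $[-\eta,\eta]$. Let $\mu'$ be the law of $(x_i+\psi(x_i))_i$. Positive points stay positive, and points in $(-\eta/2,0]$ become positive. Hence, for an absolute $0<c_1\le1$,
$$\mathbb E_{\mu'}I\ge N/2+c_1t.$$

Put $D_{ij}=(\psi(x_i)-\psi(x_j))/(x_i-x_j)$ and $D_{ii}=\psi'(x_i)$. A change of variables gives
$$\mathrm{KL}(\mu'\|\mu)=\mathbb E_\mu\Big[N\sum_i\big(x_i\psi(x_i)+\tfrac12\psi(x_i)^2\big)-\sum_{i,j}\log(1+D_{ij})\Big].$$
Integration by parts gives $\mathbb E_\mu\,N\sum_ix_i\psi(x_i)=\mathbb E_\mu\sum_{i,j}D_{ij}$. Also $D-\log(1+D)\le D^2$ for $|D|\le1/2$. If $|x_j|>3/2$, then $D_{ij}^2\le4\psi(x_i)^2$. The correlation bounds in Appendix C now imply
$$\mathrm{KL}(\mu'\|\mu)\le C\Big(N^2\int\psi^2+N\int(\psi')^2+N^2\iint\frac{(\psi(x)-\psi(y))^2}{(x-y)^2}\,dx\,dy\Big).$$

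The first two integrals are at most $\eta^2/\omega^2$ and $\eta/\omega^2$. The double integral is $2\pi$ times the Dirichlet energy of the harmonic extension of $\psi$ to the upper half-plane. That energy is at most the energy of the radial extension, which is $\pi\eta^2/(4\omega)$. Therefore, for an absolute $C_1\ge1$,
$$\mathrm{KL}(\mu'\|\mu)\le C_1t^2/\omega.$$

Choose $t=\max\{4l/c_1,\sqrt{\log N}\}$. Suppose first that $t\le c_2N$, and put $\lambda=3C_1t/(c_1\omega)$. Here $c_2\le1/e$ is an absolute constant, small enough to ensure $N\ge N_0$ and $2\lambda\le N$. Let $Z=e^{\lambda(I-N/2)}$. The Gibbs inequality and (3) give, respectively,
$$\log\mathbb EZ\ge2C_1t^2/\omega,\qquad\log\mathbb EZ^2\le Ct^2/\omega.$$
By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $\frac14e^{-Ct^2/\omega}$. Since $t^2/\omega\ge1$, this event implies
$$I-N/2\ge\frac{C_1t^2}{\lambda\omega}=\frac{c_1t}3>l.$$
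Our choice of $t$ satisfies $t^2/\omega\le C(1+l^2/\log(eN/l))$. This proves (12) in the present case.

If $t>c_2N$, then either $l>c_1c_2N/4$ or $N$ is bounded. In both cases $l\ge cN$, so it suffices to show $\mathbb P[I=N]\ge ce^{-CN^2}$. Let $M=6\sqrt N\,\mathrm{Id}$. Since $\mathbb E\|W(X)\|_{\rm op}\le\sqrt2\,\mathbb E\|X\|_{\rm op}\le2\sqrt{2N}$, the matrix $W(X+M)$ is positive definite with probability at least $1/2$. By Cauchy–Schwarz,
$$\mathbb P[I(X)=N]\ge\mathbb P[I(X+M)=N]^2\,e^{-\|M\|^2}\ge\tfrac14e^{-36N^2}.$$
This completes part 3.

**Proof of the limit.** Suppose $L\to0$. Every subsequence has a further subsequence along which either $\epsilon^2l/N\to0$, or $N\to\infty$ and $l=o(\sqrt{\log N})$. In the first case, the right side of (1) tends to one. In the second case, the right side of (2) tends to one by the central limit theorem below. ∎

## C Detailed Statement of the Results on the GUE

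Let $W$ be an $N\times N$ Hermitian matrix with density proportional to $e^{-\operatorname{tr}W^2/2}$. The following facts appear, in a different normalization, in [9, Sections 1, 2 and 4].

1. **Joint density.** The eigenvalues of $W/\sqrt N$ have density proportional to $\prod_{i<j}(x_i-x_j)^2e^{-N\sum_ix_i^2/2}$.
2. **Correlation bounds.** The eigenvalues form a determinantal process with a symmetric kernel. Hence their correlation functions satisfy $\varrho_2(x,y)\le\varrho_1(x)\varrho_1(y)$. Moreover, $\varrho_1(x)/N\to\sqrt{4-x^2}/(2\pi)$ uniformly on compact subsets of $(-2,2)$. In particular, $cN\le\varrho_1\le CN$ on $[-3/2,3/2]$ for all $N\ge N_0$, where $N_0$ is absolute.
3. **Central limit theorem** (Costin–Lebowitz, Soshnikov; see [9, Theorem 2.1 and Lemma 2.3]). The number $I$ of positive eigenvalues satisfies $(I-N/2)\big/\sqrt{\log N/(2\pi^2)}\to\mathcal N(0,1)$ in distribution.
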